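# The central limit theorem for the L¹ error of kernel density estimators of β-mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the $L^1$ error of the kernel density estimator has asymptotically Gaussian (possibly degenerate) fluctuations at scale $n^{-1/2}$, for every stationary $\mathbb R^d$-valued process with $\sum_k\beta_k<\infty$. The kernel is nonnegative, with a bounded integrable radial majorant. The density is arbitrary, and the bandwidth need only satisfy $h_n\to0$ and $nh_n^d\to\infty$. No non-summable mixing rate suffices. We compute the limiting variance when the normalized bias converges and the law of $X_k$ given $X_0$ has no atom outside $X_0$. For compactly supported kernels, bounded observations and bounded conditional densities, the condition $\sum_kk\beta_k<\infty$ also makes the mean error equal to that of an independent sample up to $o(n^{-1/2})$. The critical decay exponent 2 in this last result is optimal.

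**Keywords:** kernel density estimator, $L^1$ error, central limit theorem, β-mixing, φ-mixing.

**AMS Mathematical Subject Classification:** 62G07, 60F05, 60G10.

## 1 Introduction

Consider a stationary sequence $(X_i)_{i\in\mathbb Z}$ in $\mathbb R^d$ whose marginal law $\mu$ has an unknown density $f$. Throughout, the kernel and the bandwidth $h=h_n$ satisfy

**(H1)** $K\ge0$, $\int K\,dx=1$, and $x\mapsto\sup_{|y|\ge|x|}K(y)$ is bounded and integrable;

**(H2)** $h_n\to0$ and $nh_n^d\to\infty$.

Write $K_h=h^{-d}K(\cdot/h)$ and $f_h=K_h*f$. The kernel estimator, its $L^1$ error and its centered $L^1$ error are
$$f_n^*(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_n=\|f_n^*-f\|_1,\qquad D_n=\|f_n^*-f_h\|_1 .$$

For independent data, Devroye [9] showed that (H2) is equivalent to $J_n\to0$. Lei and Wu [14] treated φ-mixing data with $\sum_k\phi_k<\infty$. They proved exponential convergence, and deduced from Rio's inequality [16] that $\sqrt n(J_n-\mathbb EJ_n)$ has sub-Gaussian tails, whatever the density. This raises the question of the limit law of these fluctuations.

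In the independent case the answer for $D_n$ does not depend on $f$. Put
$$\rho(z)=\frac{\int K(x)K(x+z)\,dx}{\|K\|_2^2},\qquad 
\sigma^2(K)=\frac2\pi\|K\|_2^2\int\Big(\rho\arcsin\rho+\sqrt{1-\rho^2}-1\Big)dz .$$

**Theorem 1.1.** (Mason, see [10, Theorem 8.9]; Giné, Mason and Zaitsev [11]) *Let $d=1$, let $(X_i)$ be i.i.d., and let $K$ be bounded with compact support. If $h_n\to0$ and $nh_n^2\to\infty$, then $\sqrt n(D_n-\mathbb ED_n)\Rightarrow\mathcal N(0,\sigma^2(K))$ for every density $f$.*

Earlier versions, with regularity conditions on $f$, are due to Csörgő and Horváth [5] and Horváth [12]. Zaitsev [20] obtained rates. The proof of Theorem 1.1 uses the Poissonization method of Beirlant and Mason [1], which makes the observations in distant regions of space independent. For dependent data, Poissonization does not have this effect.

For mixing data one has pointwise central limit theorems (Bosq, Merlevède and Peligrad [2], Zhao and Lin [21]) and bounds on the integrated risk (Viennet [19], Dedecker and Merlevède [7]). The integrated *squared* error is a quadratic statistic, and its asymptotic normality was proved by Takahata and Yoshihara [18]. Neumann [15] approximated supremum-type statistics by their i.i.d. counterparts under exponential mixing. We know of no version of Theorem 1.1 for mixing processes with an arbitrary density.

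We prove such a version under $\sum_k\beta_k<\infty$, which is weaker than the mixing condition of [14] and cannot be relaxed. It covers $J_n$ as well as $D_n$, every dimension, and the whole range (H2). We then identify the effect of dependence on the variance, and give conditions under which it has no effect on the centering. In place of Poissonization, we reveal the observations one at a time while replacing the future by an independent copy.

## 2 Main results

Let $\mathcal F_t=\sigma(X_j;\,j\le t)$ and define, for $k\ge1$,
$$\theta_k^+=\sup_A\big|\mathbb P((X_j)_{j\ge k}\in A\mid\mathcal F_0)-\mathbb P((X_j)_{j\ge k}\in A)\big| .$$
Define $\theta_k^-$ in the same way with time reversed. The β-mixing coefficient is $\beta_k=\mathbb E\theta_k^+=\mathbb E\theta_k^-$, and $\beta_k\le\phi_k$; see [3]. Our basic assumption is
$$S_\beta:=\sum_{k\ge1}\beta_k<\infty. \tag{2.1}$$

To treat $J_n$ and $D_n$ together, fix any nonrandom Borel functions $u_n\in L^1(\mathbb R^d)$ and set
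$$T_n=\|f_n^*-u_n\|_1,\qquad v_n=n\operatorname{Var}T_n,\qquad b_n=\sqrt{nh^d}\,(f_h-u_n).$$

**Theorem 2.1.** *Assume (H1), (H2) and (2.1). Then $v_n\le4+8S_\beta$, and the Lévy distance between the law of $\sqrt n(T_n-\mathbb ET_n)$ and $\mathcal N(0,v_n)$ tends to $0$. Moreover,*
$$\liminf_{n\to\infty} n\operatorname{Var}D_n\ \ge\ \sigma^2(K)\Big(1+2\sum_{k\ge1}\mathbb P(X_k=X_0)\Big). \tag{2.2}$$
*In particular $(D_n-\mathbb ED_n)/\sqrt{\operatorname{Var}D_n}\Rightarrow\mathcal N(0,1)$.*

No regularity of the joint laws is assumed here. To identify the variance, let $\pi_k(y,\cdot)$ be the law of $X_k$ given $X_0=y$, and consider the condition

**(A)** for each $k\ge1$ and $\mu$-almost every $y$, $\pi_k(y,\cdot)$ has no atom outside $\{y\}$.

Let $p_k(y)=\pi_k(y,\{y\})$ and $\kappa(y)=\sum_{k\in\mathbb Z}p_k(y)\ge1$. Thus $\kappa(y)$ is the mean number of times that the value $X_0=y$ is observed. By stationarity $p_k=p_{-k}$ a.e. Also $\mathbb P(X_k=X_0)\le\beta_k$, so $\kappa\in L^1(\mu)$.

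For standard normal variables $W_1,W_2$ that are jointly Gaussian with correlation $r$, and for $c\in[-\infty,\infty]$, put
$$C(c,r)=\operatorname{Cov}\big(\operatorname{sgn}(c+W_1),\operatorname{sgn}(c+W_2)\big),\qquad
\sigma^2(K,c)=\|K\|_2^2\int_0^1\!\!\int\rho(z)\,C(c,\tau\rho(z))\,dz\,d\tau .$$
Since $C(0,r)=\frac2\pi\arcsin r$, we have $\sigma^2(K,0)=\sigma^2(K)$.

**Theorem 2.2.** *Assume (H1), (H2), (2.1) and (A). Suppose that $b_n\to b$ in $\mu$-probability, where $b$ takes values in $[-\infty,\infty]$. Put $\bar b=b/(\|K\|_2\sqrt{\kappa f})$ and $a=2\Phi(\bar b)-1$, with $\Phi$ the standard normal distribution function. Then $v_n\to v$ and $\sqrt n(T_n-\mathbb ET_n)\Rightarrow\mathcal N(0,v)$, where*
$$v=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(a(X_0),a(X_k)\big)+\int\kappa(y)\,\sigma^2(K,\bar b(y))\,\mu(dy). \tag{2.3}$$
*In particular,*
$$\sqrt n\,(D_n-\mathbb ED_n)\Rightarrow\mathcal N\Big(0,\ \sigma^2(K)\Big(1+2\sum_{k\ge1}\mathbb P(X_k=X_0)\Big)\Big). \tag{2.4}$$

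Under (A), therefore, dependence affects the limit (2.4) only through exact ties. For inference one also needs the centering to within $o(n^{-1/2})$. Let $T_n^\circ$ and $D_n^\circ$ denote the statistics computed from an i.i.d. sample with density $f$.

**Theorem 2.3.** *Assume (H1) and (H2), with $K$ compactly supported. Suppose that the laws $\pi_k(y,\cdot)$, $k\ge1$, have densities bounded uniformly in $k$ and $y$. Suppose also that one of the following holds:*

*(a) $X_0$ is bounded and $\sum_kk\beta_k<\infty$;*

*(b) $\sum_kk^{p-1}\beta_k<\infty$ and $\mathbb E|X_0|^s<\infty$, for some $p>2$ and $s>dp/(p-2)$.*

*Then $\mathbb ET_n-\mathbb ET_n^\circ=o(n^{-1/2})$, and*
$$\sup_{r\in\mathbb R}\big|\mathbb P(D_n\le r)-\mathbb P(D_n^\circ\le r)\big|\to0 . \tag{2.5}$$

The last theorem shows that the fluctuations and the centering have different mixing thresholds.

**Theorem 2.4.** *Let $d=1$, let $K$ satisfy (H1) and have compact support, and let $\gamma_k\in(0,1]$ decrease to $0$. In each case below there are bandwidths satisfying (H2) and a stationary sequence with $\beta_k\le\gamma_k$, a uniform marginal and uniformly bounded densities for the $\pi_k(y,\cdot)$, $k\ge1$, that have the stated property.*

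*(i) If $\sum_k\gamma_k=\infty$: for $T_n=J_n$ and for $T_n=D_n$, and for every $R>0$,*
$$\sup_c\mathbb P\big(|T_n-c|\le R/\sqrt n\big)\to0 .$$

*(ii) If $\limsup_kk^2\gamma_k=\infty$: condition (2.1) holds, but $\sqrt n(\mathbb ED_n-\mathbb ED_n^\circ)\to\infty$.*

**Remarks.**

1. Condition (A) holds if each pair $(X_0,X_k)$ has a density. It also holds for Metropolis–Hastings chains with a proposal density. For such a chain satisfying (2.1), with rejection probability $r(y)$, the variance in (2.4) is $\sigma^2(K)\int\frac{1+r}{1-r}\,d\mu$.

2. Theorem 2.2 covers $J_n$ at the usual optimal bandwidth. If $f\in C^2$, $K$ is even with compact support, and $nh^{d+4}\to c^2$ with $0\le c<\infty$, then $b=\frac c2\sum_{i,j}\partial_i\partial_jf\int z_iz_jK(z)\,dz$.

3. Under the assumptions of Theorem 2.3, the $L^1$ test of a given marginal density can be calibrated by simulating independent samples. The dependence need not be estimated.

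## 3 Some limit theorems for dependent arrays

The letter $C$ denotes constants that do not depend on $n$. We shall often use the following consequence of the definition of $\theta_k^+$. Let $U$ be $\mathcal F_0$-measurable, let $V$ be a function of $(X_j)_{j\ge k}$, and let $\mathbb E'$ integrate over an independent copy $V'$ of $V$. For bounded measurable $H$,
$$\big|\mathbb E(H(U,V)\mid\mathcal F_0)-\mathbb E'H(U,V')\big|\le2\theta_k^+\sup_v|H(U,v)| . \tag{3.1}$$
The same holds after a time shift, and with time reversed and $\theta_k^-$ in place of $\theta_k^+$.

The first lemma is a nonstationary variant of the projective criteria of Dedecker and Rio [8] and Dedecker and Merlevède [6].

**Lemma 3.1.** *For each $n$, let $d_1,\dots,d_n$ be real variables adapted to $(\mathcal F_t)$, with partial sums $S_t$ and $\mathbb ES_n=0$. Put*
$$R_t=\mathbb E(S_n-S_t\mid\mathcal F_t),\qquad q_t=d_t^2+2d_tR_t .$$
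*Suppose that there are $\delta=\delta_n>0$ and integers $m=m_n\ge1$ with $m\delta\to0$ such that*
$$|d_t|\le\delta,\qquad \mathbb E|R_t|\le C\delta,\qquad\sum_t\mathbb E(d_t^2+|d_tR_t|)\le C, \tag{3.2}$$
$$\sum_t\mathbb E\big|\mathbb E(q_t\mid\mathcal F_{t-m})-\mathbb Eq_t\big|\to0 . \tag{3.3}$$
*Then $\mathbb ES_n^2=\sum_t\mathbb Eq_t$, and $\mathbb Ee^{i\lambda S_n}-e^{-\lambda^2\mathbb ES_n^2/2}\to0$ for every real $\lambda$.*

*Proof.* The first claim follows from $S_n^2=\sum_t\big(d_t^2+2d_t(S_n-S_t)\big)$. Put $c_t=\mathbb Eq_t$, so that $|c_t|\le C\delta^2$ and $\sum_t|c_t|\le C$. Define
$$M_t=\exp\Big(i\lambda S_t+\frac{\lambda^2}2\sum_{s\le t}c_s\Big),$$
with $M_t=1$ for $t\le0$. These variables are uniformly bounded, and
$$M_t-M_{t-1}=M_{t-1}\Big(i\lambda d_t-\frac{\lambda^2}2(d_t^2-c_t)\Big)+O\big(\delta(d_t^2+|c_t|)\big). \tag{3.4}$$
Summation by parts gives $\sum_tM_{t-1}d_t=S_n+\sum_t(M_t-M_{t-1})(S_n-S_t)$. Hence, by (3.4) and (3.2),
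$$\mathbb E\sum_tM_{t-1}d_t=\sum_t\mathbb E\big[(M_t-M_{t-1})R_t\big]=i\lambda\sum_t\mathbb E[M_{t-1}d_tR_t]+O(\delta).$$
Summing (3.4) now yields
$$\mathbb EM_n-1=-\frac{\lambda^2}2\sum_t\mathbb E\big[M_{t-1}(q_t-c_t)\big]+O(\delta).$$
Replacing $M_{t-1}$ by $M_{t-m}$ changes the sum by $O(m\delta)$. The resulting sum tends to $0$ by (3.3). □

We next describe the estimator near finitely many points. Put
$$N=nh^d,\qquad m=\lceil N^{1/4}\rceil,\qquad \xi_i(x)=K\Big(\frac{x-X_i}h\Big),\qquad Z_A(x)=N^{-1/2}\sum_{i\in A}\big(\xi_i(x)-\mathbb E\xi_i(x)\big).$$
As in Viennet [19], we localize the mixing coefficients:
$$B_L(y)=\mathbb E\Big(\sum_{k\ge L}(\theta_k^++\theta_k^-)\ \Big|\ X_0=y\Big).$$
By (2.1), $B_L$ decreases to $0$ almost everywhere and in $L^1(\mu)$.

Call $y$ *regular* if $f(y)>0$, $\kappa(y)+B_1(y)<\infty$, $B_L(y)\to0$, and $y$ is a Lebesgue point of each of the integrable functions
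$$f,\qquad fB_L,\qquad fp_k,\qquad f\,\pi_k(\cdot,U),\qquad x\mapsto f(x)\,\pi_k(x,U\setminus\{x\}).$$
Here $L\ge1$, $k\in\mathbb Z$, and $U$ ranges over the open balls with rational centre and radius. Then $\mu$-almost every point is regular.

We use the Lebesgue point theorem [17, Chapter I, Theorem 1.25]. It states that if $H$ has an integrable, radially nonincreasing majorant and $y$ is a Lebesgue point of $\varphi\in L^1$, then
$$h^{-d}\int H\Big(\frac{y-x}h\Big)\varphi(x)\,dx\to\varphi(y)\int H .\tag{3.5}$$
By (H1), this applies to translates of $K$ and to products of two translates.

Finally, let $\Lambda(y)$ be the set of all atoms of the laws $\pi_k(y,\cdot)$, $k\in\mathbb Z$. It contains $y$. It is countable, and hence $\mu$-null.

**Lemma 3.2.** *Assume (H1), (H2) and (2.1). Take finitely many regular points $y_j$, not necessarily distinct, and vectors $z_j\in\mathbb R^d$. Put $x_j=y_j+hz_j$. Let $A=A_n$ be intervals of integers with $|A|/n\to\tau\in(0,1]$.*

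*Then the covariance matrices of $(Z_A(x_j))_j$ are bounded. Along any subsequence on which they converge to a matrix $\Sigma$, the vector converges in law to $\mathcal N(0,\Sigma)$. Moreover $\Sigma_{jl}\ge0$, and*
$$\Sigma_{jl}=\begin{cases}\tau\,\kappa(y)f(y)\|K\|_2^2\,\rho(z_j-z_l)&\text{if }y_j=y_l=y,\\ 0&\text{if }y_l\notin\Lambda(y_j).\end{cases}$$

*Proof.* **Step 1: covariances.** The $(j,l)$ covariance equals
$$\sum_{|k|<|A|}\frac{|A|-|k|}n\,h^{-d}\operatorname{Cov}\big(\xi_0(x_j),\xi_k(x_l)\big).$$
By (3.1) and (3.5), the terms with $|k|\ge L$ contribute in absolute value at most
$$Ch^{-d}\,\mathbb E\big[\xi_0(x_j)B_L(X_0)\big]\to Cf(y_j)B_L(y_j).$$
This is small for large $L$, so we may consider each $k$ separately. The means are $O(h^d)$, and therefore
$$h^{-d}\operatorname{Cov}\big(\xi_0(x_j),\xi_k(x_l)\big)=h^{-d}\,\mathbb E\big[\xi_0(x_j)\xi_k(x_l)\big]+o(1).$$
The main term is nonnegative and bounded.

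Let $U$ be a rational ball containing $y_l$. On $\{X_k\notin U\}$ we have $\xi_k(x_l)\to0$ uniformly, because $K$ vanishes at infinity. So the upper limit of the main term is at most $\|K\|_\infty f(y_j)\pi_k(y_j,U)$. If $y_l\notin\Lambda(y_j)$, this tends to $0$ as $U$ shrinks to $y_l$.

Now let $y_j=y_l=y$. The same argument bounds the contribution of $\{X_k\ne X_0\}$ by $\|K\|_\infty f(y)\pi_k(y,U\setminus\{y\})$, which again tends to $0$ as $U$ shrinks. By (3.5), the contribution of $\{X_k=X_0\}$ converges to $f(y)p_k(y)\|K\|_2^2\rho(z_j-z_l)$. Summing over $k$ proves the claims about $\Sigma$.

**Step 2: normality.** Fix real numbers $\lambda_j$ and put $Y_t=\sum_j\lambda_j(\xi_t(x_j)-\mathbb E\xi_t(x_j))$. These variables are uniformly bounded. By (3.5), $\mathbb E|Y_0|\le Ch^d$, and
$$\varepsilon_n(L):=h^{-d}\,\mathbb E\big[|Y_0|B_L(X_0)\big]\quad\text{satisfies}\quad\limsup_n\varepsilon_n(L)\le C\sum_j\big(B_L(y_j)+\mu(B_L)\big).$$
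The right side tends to $0$ as $L\to\infty$. By monotonicity in $L$, also $\varepsilon_n(m)\to0$.

Apply Lemma 3.1 to $d_t=N^{-1/2}Y_t$, $t\in A$, with $\delta=CN^{-1/2}$. By (3.1),
$$\mathbb E|R_t|\le C\delta,\qquad \sum_{k\ge L}\mathbb E\big|Y_t\,\mathbb E(Y_{t+k}\mid\mathcal F_t)\big|\le Ch^d\varepsilon_n(L),$$
which gives (3.2). If $V$ is $\mathcal F_{t-m}$-measurable and $|V|\le1$, the reversed form of (3.1) gives, for $k\ge0$,
$$|\operatorname{Cov}(V,Y_tY_{t+k})|\le C\,\mathbb E\big[|Y_0|\theta_m^-\big]\le Ch^d\varepsilon_n(m).$$
So the sum in (3.3) is at most $C(\varepsilon_n(L)+L\varepsilon_n(m))$ for every $L$, and it tends to $0$. The Cramér–Wold device completes the proof. □

## 4 Proofs of the main results

### 4.1 Proof of Theorem 2.1

**Step 1: an exact decomposition.** Let $(X_i')$ be an independent copy of the whole process, and let $\mathbb E'$ integrate over it. Define the $L^1$-valued variables
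$$P_t=\sum_{1\le i\le t}K_h(\cdot-X_i)-nu_n,\qquad Q_t=\sum_{t<i\le n}K_h(\cdot-X_i),$$
and define $Q_t'$ from $(X_i')$ in the same way. Put $G_t=\mathbb E'\|P_t+Q_t'\|_1$, so that $G_0=n\mathbb ET_n$ and $G_n=nT_n$.

The effect of adding one observation at $y$ to a function $w\in L^1$ is
$$\Delta(w,y)=\|w+K_h(\cdot-y)\|_1-\|w\|_1\in[-1,1].$$
The increments $d_t=G_t-G_{t-1}$ are
$$d_t=\mathbb E'\Delta(P_{t-1}+Q_t',X_t)-\mathbb E'\Delta(P_{t-1}+Q_t',X_t'),\qquad |d_t|\le2 . \tag{4.1}$$
Adding the future observations in reverse order gives
$$\|P_t+Q_t\|_1=\|P_t\|_1+\sum_{k=1}^{n-t}\Delta(P_t+Q_{t+k},X_{t+k}),$$
and likewise for the copy. Hence $R_t:=\mathbb E(G_n\mid\mathcal F_t)-G_t=\sum_{k=1}^{n-t}r_{t,k}$, where
$$r_{t,k}=\mathbb E\big(\Delta(P_t+Q_{t+k},X_{t+k})\mid\mathcal F_t\big)-\mathbb E'\Delta(P_t+Q'_{t+k},X'_{t+k}). \tag{4.2}$$
The $k$-th term involves no observation strictly between times $t$ and $t+k$. So (3.1) gives
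$$\mathbb E|r_{t,k}|\le2\beta_k . \tag{4.3}$$

With $q_t=d_t^2+2d_tR_t$ we obtain $\mathbb E|q_t|\le4+8S_\beta$ and
$$v_n=\frac1n\sum_{t=1}^n\mathbb Eq_t=\int_0^1\mathbb Eq_{\lceil n\tau\rceil}\,d\tau\le4+8S_\beta . \tag{4.4}$$
The array $d_t/\sqrt n$ satisfies (3.2) with $\delta=2/\sqrt n$, and $m\delta\to0$. By Lemma 3.1 and bounded convergence, the Gaussian approximation follows once we prove that, for each fixed $\tau\in(0,1)$ and $t=\lceil n\tau\rceil$,
$$\mathbb E\big|\mathbb E(q_t\mid\mathcal F_{t-m})-\mathbb Eq_t\big|\to0 . \tag{4.5}$$
Fix such a $\tau$, and take $n$ so large that $m<t<n-m$.

**Step 2: a random influence function.** Put
$$s(w,y)=\int K(z)\operatorname{sgn}w(y+hz)\,dz,$$
$$\eta(w,y)=\int K(z)\,\mathbf 1\big\{|w(y+hz)|\le(2m+1)\|K\|_\infty h^{-d}\big\}\,dz .$$
Let $e$ be a sum of at most $2m$ translates of $K_h$. Where $|w|$ exceeds the threshold in $\eta$, adding $e$ and one more translate cannot change the sign of $w$. Therefore
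$$|\Delta(w+e,y)-s(w,y)|\le2\eta(w,y). \tag{4.6}$$

Set $w'=P_{t-m}+Q'_{t+m}$ and
$$g(y)=\mathbb E's(w',y).$$
This is an $\mathcal F_{t-m}$-measurable random function with values in $[-1,1]$.

For regular points $y_j$ and $x_j=y_j+hz_j$, define
$$V_j=Z_{[1,t-m]}(x_j)+Z^{(j)}_{(t+m,n]}(x_j)+b_n(x_j)-2mN^{-1/2}h^df_h(x_j),$$
where the $Z^{(j)}$ are built from independent copies of the process. The last term tends to $0$. Each $V_j$ has the law of $h^dN^{-1/2}w'(x_j)$, and
$$\mathbb E\prod_jg(y_j)=\int\mathbb E\Big[\prod_j\operatorname{sgn}V_j\Big]\prod_jK(z_j)\,dz_j . \tag{4.7}$$

Fix the $z_j$. By Lemma 3.2, every subsequence has a further subsequence along which the means of the $V_j$ converge in $[-\infty,\infty]$ and the centered vector has a Gaussian limit. This limit has the following properties:

- the $j$-th variance is $\kappa(y_j)f(y_j)\|K\|_2^2>0$;
- all correlations are nonnegative;
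- for $j\ne l$, the correlation is $\tau\rho(z_j-z_l)$ if $y_j=y_l$, and is $0$ if $y_l\notin\Lambda(y_j)$.

Since the marginals are nondegenerate, expectations of products of signs pass to the limit. For the same reason, $\mathbb P(|V_j|\le CmN^{-1/2})\to0$. Dominated convergence in the $z_j$ now gives two conclusions. First,
$$\int\mathbb E\,\eta(w',y)\,\mu(dy)\to0 . \tag{4.8}$$
Second, for regular points with $y_3,y_4\notin\Lambda(y_1)\cup\Lambda(y_2)$,
$$\operatorname{Cov}\big(g(y_1),g(y_3)\big)\to0,\qquad\operatorname{Cov}\big(g(y_1)g(y_2),\,g(y_3)g(y_4)\big)\to0 . \tag{4.9}$$

**Step 3: linearization.** Write $\bar g=g-\mu(g)$, and let $\approx$ mean that the difference tends to $0$ in $L^1(\mathbb P)$. We claim that, for fixed $k\ge1$,
$$d_t\approx\bar g(X_t),\qquad r_{t,k}\approx\mathbb E\big(\bar g(X_{t+k})\mid\mathcal F_t\big). \tag{4.10}$$

Put $w=P_{t-m}+Q_{t+m}$, and consider the pairs
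$$(w',X_t),\qquad(w',X_t'),\qquad(w,X_{t+k}),\qquad(w',X'_{t+k}).$$
In each pair, the distant past, the single observation and the distant future can be made independent by at most two applications of (3.1). The cost is $O(\beta_{m-k})$. So by (4.8), the mean of $\eta$ at each pair tends to $0$. By (4.6), we may replace the four occurrences of $\Delta$ in (4.1) and (4.2) by $s$ evaluated at these four pairs.

Now $\mathbb E's(w',X_t)=g(X_t)$ by definition. By (3.1), with errors $O(\beta_{m-k})$,
$$\mathbb E's(w',X_t')\approx\mathbb E's(w',X'_{t+k})\approx\mu(g),\qquad\mathbb E\big(s(w,X_{t+k})\mid\mathcal F_{t+k}\big)\approx g(X_{t+k}).$$
Conditioning the last relation on $\mathcal F_t$ proves (4.10).

Let $\mu_k$ be the law of $(X_0,X_k)$, and put
$$\Gamma_k=\iint g(y)g(y')\,\mu_k(dy,dy')-\mu(g)^2 .$$
All the variables in (4.10) are bounded by $2$. Multiplying them, and applying (3.1) across the gap from $t-m$ to $t$, we get
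$$\mathbb E(d_t^2\mid\mathcal F_{t-m})\approx\Gamma_0,\qquad\mathbb E(d_tr_{t,k}\mid\mathcal F_{t-m})\approx\Gamma_k . \tag{4.11}$$

**Step 4: averaging over space.** Both marginals of $\mu_k$ equal $\mu$, and the sets $\Lambda(y)$ are $\mu$-null. So (4.9) applies to $\mu_k\otimes\mu_k$-almost every $(y_1,y_2,y_3,y_4)$. Integrating it shows that the variances of $\mu(g)$ and of $\iint g(y)g(y')\,d\mu_k$ tend to $0$. Hence $\Gamma_k\approx\mathbb E\Gamma_k$.

Together with (4.11) and the summable bound (4.3), this proves (4.5), and with it the Gaussian approximation. It also shows that
$$\lim_{L\to\infty}\limsup_{n\to\infty}\Big|\mathbb Eq_t-\mathbb E\Gamma_0-2\sum_{k=1}^L\mathbb E\Gamma_k\Big|=0 . \tag{4.12}$$

**Step 5: proof of (2.2).** Take $u_n=f_h$, so that $b_n=0$. We use (4.7) and $C(0,r)=\frac2\pi\arcsin r$. For regular $y,y'$ they give $\mathbb Eg(y)\to0$, $\liminf_n\mathbb E[g(y)g(y')]\ge0$, and
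$$\mathbb Eg(y)^2\to c_\tau:=\iint K(z)K(z')\,C(0,\tau\rho(z-z'))\,dz\,dz' .$$
In particular $\mathbb E[\mu(g)^2]\to0$, and Fatou's lemma gives $\liminf_n\mathbb E\Gamma_k\ge c_\tau\,\mathbb P(X_k=X_0)$.

Under the measure $K(z)K(z')\,dz\,dz'$, the difference $z-z'$ has density $\|K\|_2^2\rho$. Hence $\int_0^1c_\tau\,d\tau=\sigma^2(K)$. Now (4.12), (4.4) and Fatou's lemma give (2.2). □

### 4.2 Proof of Theorem 2.2

By Theorem 2.1, it suffices to prove $v_n\to v$. Let $Z$ have density $K$ and be independent of $X_0$. The law of $X_0+hZ$ tends to $\mu$ in total variation. Also $b(X_0+hZ)\to b(X_0)$ in probability, by continuity of translations in $L^1_{\rm loc}$, applied to $\arctan b$. Hence $b_n(X_0+hZ)\to b(X_0)$ in probability. Arguing along subsequences, we may assume that this convergence is almost sure.

Keep the notation of Section 4.1. By (4.7), for $\mu$-almost every $y$,
$$\mathbb Eg(y)\to a(y),\qquad\operatorname{Var}g(y)\to c_\tau(y):=\|K\|_2^2\int\rho(z)\,C(\bar b(y),\tau\rho(z))\,dz .$$
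By (A), the law $\pi_k(y,\cdot)$ gives no mass to the countable set $\Lambda(y)\setminus\{y\}$. So for $\mu_k$-almost every $(y,y')$, either $y'=y$, or $\operatorname{Cov}(g(y),g(y'))\to0$ by (4.9). Consequently
$$\mathbb E\Gamma_k\to\operatorname{Cov}\big(a(X_0),a(X_k)\big)+\int p_k\,c_\tau\,d\mu .$$
Sum over $k$ using (4.12), and integrate over $\tau$ using (4.4). This gives (2.3). The case $b=0$ is (2.4). □

### 4.3 Proof of Theorem 2.3

In case (a) put $p=2$. Let $R$ be the diameter of the support of $K$, and write $\beta_k(y)=\mathbb E(\theta_k^+\mid X_0=y)\in[0,1]$.

**Step 1: replacing the observations.** Let $Q_t^\circ$ be the analogue of $Q_t$ for an independent i.i.d. sample, and let $\mathbb E^\circ$ integrate over that sample. For $1\le j<t$, define the $\mathcal F_j$-measurable function
$$\Psi_{t,j}(y)=\mathbb E^\circ\big[\Delta(P_j+Q_t^\circ,y)-\Delta(P_{j-1}+Q_t^\circ,y)\big].$$
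We have $n(\mathbb ET_n-\mathbb ET_n^\circ)=\sum_{t=1}^nI_t$, where
$$I_t=\mathbb E\|P_t+Q_t^\circ\|_1-\mathbb E\|P_{t-1}+Q_{t-1}^\circ\|_1=\sum_{j=1}^{t-1}\mathbb E\big[\Psi_{t,j}(X_t)-\mu(\Psi_{t,j})\big].$$
The second equality follows by telescoping in $j$, since $P_0$ is deterministic. Clearly $|I_n|\le2$.

Put $V(x)=h^{-d}\mathbb E\xi_0(x)^2$. For small $h$ we have $\mathbb P(\xi_0(x)>0)\le\frac12$ for all $x$, so $\operatorname{Var}\xi_0(x)\ge h^dV(x)/2$. For $t<n$, the Berry–Esseen theorem then gives
$$\sup_c\mathbb P\big(|h^dQ_t^\circ(x)-c|\le2\|K\|_\infty\big)\le C\big((n-t)h^dV(x)\big)^{-1/2}.$$
For $\alpha,\alpha'\in[0,\|K\|_\infty]$ and real $c$, we also have
$$\big|\,|c+\alpha+\alpha'|-|c+\alpha|-|c+\alpha'|+|c|\,\big|\le2\min(\alpha,\alpha')\,\mathbf 1\{|c|\le2\|K\|_\infty\}.$$
Combining these two bounds and integrating in $x$, we get
$$|\Psi_{t,j}(y)|\le\frac{C\,\omega(X_j)}{\sqrt{(n-t)h^d}}\,\mathbf 1\{|y-X_j|\le Rh\},\qquad\omega(y):=\int_{\{V>0\}}\frac{K_h(x-y)}{\sqrt{V(x)}}\,dx .$$

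We bound the conditional mean given $X_j$ in two ways: by (3.1), and by the bound on the conditional densities, which also bounds $f$. This yields
$$\big|\mathbb E\big(\Psi_{t,j}(X_t)-\mu(\Psi_{t,j})\mid X_j\big)\big|\le\frac{C\,\omega(X_j)}{\sqrt{(n-t)h^d}}\,\min\big(\beta_{t-j}(X_j),h^d\big).$$
Summing over $j$ and $t$,
$$\sqrt n\,|\mathbb ET_n-\mathbb ET_n^\circ|\le\frac2{\sqrt n}+C\int\omega A_h\,d\mu,\qquad A_h(y):=h^{-d/2}\sum_{k\ge1}\min(\beta_k(y),h^d). \tag{4.13}$$

**Step 2: $A_h\to0$ in $L^p(\mu)$.** Let $H(y)^2=\sum_kk\beta_k(y)$. The $k$-th partial sum of this series is at most $k^2$. Hence $H^p\le\frac p2\sum_kk^{p-1}\beta_k(\cdot)$, and $H\in L^p(\mu)$. For every real $L>0$,
$$A_h(y)\le Lh^{d/2}+\frac1{Lh^{d/2}}\sum_{k>L}k\beta_k(y).$$
Taking $L=H(y)h^{-d/2}$ gives $A_h\le2H$. Taking $L=\varepsilon h^{-d/2}$ with $\varepsilon$ arbitrary gives $A_h\to0$ almost everywhere. Dominated convergence applies.

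**Step 3: $\omega$ is bounded in $L^q(\mu)$, where $q=p/(p-1)\le2$.** Apply Jensen's inequality on the support of the kernel, and then Hölder's inequality:
$$\int\omega^q\,d\mu\le C\int_{\{V>0\}}\frac{h^{-d}\,\mathbb E\xi_0(x)^q}{V(x)^{q/2}}\,dx\le C\int_{\{V>0\}}\varphi_h(x)^{1-q/2}\,dx,$$
where $\varphi_h(x)=h^{-d}\mathbb P(\xi_0(x)>0)$.

In case (a), $q=2$ and the set $\{V>0\}$ is uniformly bounded. In case (b), $\int(1+|x|)^s\varphi_h\,dx\le C$. Hölder's inequality then bounds the last integral by
$$C\Big(\int(1+|x|)^{-s(p-2)/p}\,dx\Big)^{q/2}<\infty .$$

Thus the right side of (4.13) tends to $0$. By (2.4), both $\sqrt n(D_n-\mathbb ED_n^\circ)$ and $\sqrt n(D_n^\circ-\mathbb ED_n^\circ)$ now converge to the continuous law $\mathcal N(0,\sigma^2(K))$. This gives (2.5). □

### 4.4 Proof of Theorem 2.4

**Step 1: random runs.** Let $(\ell_i)_{i\in\mathbb Z}$ be i.i.d. positive integers with
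$$\mathbb E[\ell_0;\ \ell_0>k]\le\gamma_k/2\qquad(k\ge1). \tag{4.14}$$
Define the *owner* of time $t$ by $o(t)=\min\{i\le t:\ i+\ell_i>t\}$. It exists by the Borel–Cantelli lemma. The index $i$ owns $\nu_i=(\ell_i-\zeta_i)_+$ times, where $\zeta_i=\max_{j<i}(j+\ell_j-i)$ is finite and independent of $\ell_i$.

In both examples, $X_t$ is a function of $\ell_{o(t)}$, of an i.i.d. mark attached to $o(t)$, and of an independent uniform variable $U_t$ on $[0,1]$. Unless some $i\le0$ has $i+\ell_i>k$, the sequence $(X_t)_{t\ge k}$ coincides with the one built from the indices $i\ge1$ alone. The latter is independent of $\mathcal F_0$. Hence
$$\beta_k\le2\,\mathbb E(\ell_0-k)_+\le\gamma_k . \tag{4.15}$$

**Step 2: proof of (i).** Take $\mathbb P(\ell_0=j)=(\gamma_{j-1}-\gamma_j)/(2j)$ for $j\ge2$, with the remaining mass at $1$. Then (4.14) holds with equality, so $\mathbb E\ell_0^2=\infty$ and $\mathbb E\nu_0^2=\infty$. Let the marks $\epsilon_i$ be fair signs, and put
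$$X_t=\epsilon_{o(t)}U_t,\qquad S_n=\sum_{t=1}^n\epsilon_{o(t)} .$$
The marginal is uniform on $[-1,1]$, and the conditional densities are at most $1$.

Fix $L$. Condition on the lengths, and on all signs except those with $1\le i\le n-L$ and $\ell_i\le L$. By the ergodic theorem, the conditional variance of $S_n$ is asymptotic to $ns_L^2$, where $s_L^2=\mathbb E[\nu_0^2;\ \ell_0\le L]$. The Berry–Esseen theorem gives
$$\limsup_n\ \sup_c\mathbb P(|S_n-c|\le R\sqrt n)\le R/s_L .$$
Since $s_L\to\infty$, there are numbers $R_n\to\infty$ with $R_n\le\sqrt n$ such that
$$\sup_c\mathbb P(|S_n-c|\le R_n\sqrt n)\to0 . \tag{4.16}$$
Choose $h=1/R_n$. This satisfies (H2).

Let $\chi(x)=f(x)\operatorname{sgn}x$. Given the lengths and signs, the observations are independent, and $f_n^*$ has mean $f_h+(S_n/n)K_h*\chi$. By Cauchy–Schwarz, its expected $L^1$ distance from this mean is at most $C(nh)^{-1/2}=o(R_n/\sqrt n)$. Therefore
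$$T_n=\psi(S_n/n)+o_{\mathbb P}(R_n/\sqrt n),\qquad\psi(s):=\|f_h-u_n+sK_h*\chi\|_1 .$$

For $u_n=f$ or $u_n=f_h$, the function $f_h-u_n$ vanishes outside a set of measure $O(h)$. So $\psi(s)$ equals $(1+o(1))|s|$ plus an $O(h)$-Lipschitz function of $s$. For large $n$ it follows that $|\psi(s)-\psi(s')|\ge|s-s'|/2$ whenever $s$ and $s'$ have the same sign. The preimage under $\psi$ of an interval of length $R_n/\sqrt n$ thus lies in two intervals of length $2R_n/\sqrt n$. Now (4.16) proves (i).

**Step 3: proof of (ii).** Choose increasing integers $k_j\ge2^{5j}$, $j\ge1$, with $k_j^2\gamma_{k_j}\ge2^{5j+1}$. Put
$$\alpha_j=2^{4j}k_j^{-2},\qquad\varepsilon_j=2^j\alpha_j,\qquad\mathbb P(\ell_0=k_j)=\alpha_j/k_j,$$
with the remaining mass at $1$. Since $\alpha_j\le2^{-j-1}\gamma_{k_j}$, condition (4.14) holds. Also $\sum_jk_j\alpha_j<\infty$, so (4.15) gives (2.1).

Let the marks $\vartheta_i$ be uniform on $[0,1]$. Put $\lambda(k_j)=\varepsilon_j$ and $\lambda(1)=1$, and define
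$$X_t=\vartheta_{o(t)}+\lambda(\ell_{o(t)})\,U_t\pmod 1 .$$
Then $X_0$ is uniform and independent of the lengths. Since $\mathbb P(\ell_{o(0)}=k_j)\le\alpha_j$, the conditional densities are at most $1+\sum_j\alpha_j/\varepsilon_j=2$.

For fixed $h$ and $x$, write $\varphi=K_h(x-\cdot)$ and
$$s_h(x)^2=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\varphi(X_0),\varphi(X_k)\big),\qquad s_h^\circ(x)^2=\operatorname{Var}\varphi(X_0)\le C/h .$$
Bounded stationary sequences with summable mixing coefficients satisfy the central limit theorem, with convergence of variances [13]. Hence, for fixed $h$,
$$\lim_{n\to\infty}\sqrt n\,(\mathbb ED_n-\mathbb ED_n^\circ)=\sqrt{2/\pi}\int(s_h-s_h^\circ)\,dx . \tag{4.17}$$

Given the lengths, only times with a common owner are correlated. Writing $\varphi_j(c)=\mathbb E\varphi(c+\varepsilon_jU_0\bmod1)$, we get
$$s_h^2-(s_h^\circ)^2=\sum_j\mathbb E\big[\nu_0(\nu_0-1);\ \ell_0=k_j\big]\operatorname{Var}\varphi_j(\vartheta_0)\ \ge0 .$$
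Take $h=\varepsilon_j$ with $j$ large, and $x\in[\frac14,\frac34]$. Then $\varphi_j$ is a probability density supported on a set of length $O(h)$, so $\operatorname{Var}\varphi_j(\vartheta_0)\ge c/h$ for some $c>0$. The $j$-th term is therefore at least $c'k_j\alpha_j/h=c'2^{-j}k_j$. Since $\sqrt h=2^{5j/2}/k_j$,
$$s_h(x)-s_h^\circ(x)\ge c''\min\big((2^{-j}k_j)^{1/2},\ 2^{-j}k_j\sqrt h\big)\ge c''2^{3j/2}.$$
So the limit in (4.17) tends to infinity along $h=\varepsilon_j$. Taking $h_n=\varepsilon_{j(n)}$, with $j(n)\to\infty$ slowly enough, gives (H2) and proves (ii). □

## 5 Concluding remarks

The proof explains the form of (2.3). An observation acts on the error through the random function $g$. The mean of $g$ tends to the fixed function $a$, which contributes an ordinary long-run variance. The random part of $g$ oscillates on the scale $h$. Under (A), it is asymptotically correlated at two observations only when they coincide.

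Step 1 of Section 4.1 uses only the boundedness of the effect of one observation. Together with Lemma 3.1, it reduces the central limit theorem for other statistics with bounded differences, under (2.1), to a condition like (4.5).

Our results give no rate of convergence, and they do not address the large and moderate deviation questions raised in [14]. We also do not know whether β-mixing can be replaced by strong mixing in Theorem 2.1, since (3.1) is applied to functions that depend jointly on the whole past and future.

## References

[1] J. Beirlant and D. M. Mason (1995), On the asymptotic normality of $L_p$-norms of empirical functionals, *Math. Methods Statist.* 4, 1–19.

[2] D. Bosq, F. Merlevède and M. Peligrad (1999), Asymptotic normality for density kernel estimators in discrete and continuous time, *J. Multivariate Anal.* 68, 78–95.

[3] R. C. Bradley (2005), Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surveys* 2, 107–144. For a fuller account see [4].

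[4] R. C. Bradley (2007), *Introduction to Strong Mixing Conditions*, Vol. 1, Kendrick Press.

[5] M. Csörgő and L. Horváth (1988), Central limit theorems for $L_p$-norms of density estimators, *Probab. Theory Related Fields* 80, 269–291.

[6] J. Dedecker and F. Merlevède (2002), Necessary and sufficient conditions for the conditional central limit theorem, *Ann. Probab.* 30, 1044–1081.

[7] J. Dedecker and F. Merlevède (2016), Density estimation for β-dependent sequences, arXiv:1605.05055.

[8] J. Dedecker and E. Rio (2000), On the functional central limit theorem for stationary processes, *Ann. Inst. H. Poincaré Probab. Statist.* 36, 1–34.

[9] L. Devroye (1983), The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates, *Ann. Statist.* 11, 896–904.

[10] P. P. B. Eggermont and V. N. LaRiccia (2001), *Maximum Penalized Likelihood Estimation, Vol. I: Density Estimation*, Springer.

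[11] E. Giné, D. M. Mason and A. Yu. Zaitsev (2003), The $L_1$-norm density estimator process, *Ann. Probab.* 31, 719–768.

[12] L. Horváth (1991), On $L_p$-norms of multivariate density estimators, *Ann. Statist.* 19, 1933–1949.

[13] I. A. Ibragimov and Yu. V. Linnik (1971), *Independent and Stationary Sequences of Random Variables*, Wolters-Noordhoff, Chapter 18.

[14] L. Lei and L. Wu (2004), The exponential convergence of kernel density estimator in $L^1$ for φ-mixing processes, *Pub. Inst. Stat. Univ. Paris* 48, fasc. 1–2, 59–68.

[15] M. H. Neumann (1998), Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations, *Ann. Statist.* 26, 2014–2048.

[16] E. Rio (2000), Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes, *C. R. Acad. Sci. Paris Sér. I* 330, 905–908.

[17] E. M. Stein and G. Weiss (1971), *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press.

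[18] H. Takahata and K. Yoshihara (1987), Central limit theorems for integrated square error of nonparametric density estimators based on absolutely regular random sequences, *Yokohama Math. J.* 35, 95–111.

[19] G. Viennet (1997), Inequalities for absolutely regular sequences: application to density estimation, *Probab. Theory Related Fields* 107, 467–492.

[20] A. Yu. Zaitsev, Estimates of the rate of approximation in the CLT for $L_1$-norm of density estimators, arXiv:1402.1417.

[21] Y. Zhao and Z. Lin (2013), Limit theorems for kernel density estimators under dependent samples, arXiv:1305.5882.
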